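# Time-Varying Bayesian Optimization That Stops Listening

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent Time-Varying Bayesian Optimization (TVBO) algorithms keep their datasets small by discarding the observation whose removal changes the surrogate the least in integrated Wasserstein distance. We show that the long-run behavior of this policy depends on the tail of the temporal kernel. If the kernel is not square-integrable, almost every new observation is discarded on arrival. The average regret then converges to that of random search, for every dataset size and every acquisition function, although the model is correctly specified. For Rational Quadratic kernels this happens when $\alpha\le 1/4$, and the threshold is sharp. Sums of two Matérn kernels approach the same failure while being arbitrarily close to a single one. For a single Matérn kernel, in contrast, the surrogate stays exponentially close to the full-data posterior, uniformly in time. This gives the first regret bound for the policy.

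## 1 Introduction

TVBO tracks the maximizer of a noisy, drifting black-box function with a Gaussian Process (GP) surrogate. Inference slows down as the dataset grows, so a long-running algorithm must discard observations. W-DBO (Bardou et al., 2024) and BOLT (Bardou and Thiran, 2025a) discard the one that matters least for future predictions, as measured by an integrated 2-Wasserstein distance. Both perform well in experiments.

The theory of this policy covers one removal at a time. Bardou and Thiran (2025a) show that a cheap removal barely changes the acquisition function, but their regret analysis concerns a First-In, First-Out (FIFO) policy. Unlike FIFO, the Wasserstein policy looks at the observed values, and it may remove the observation that has just arrived. *Does it keep letting new observations in?* We answer this question by:

- proving that it does not when the temporal kernel has long memory, so that no acquisition function beats random search (Section 3.2);
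- showing that the threshold is sharp for Rational Quadratic kernels, and that a bounded look-ahead removes the obstruction (Section 3.3);
- proving that the policy is essentially lossless for Matérn kernels, with a dataset only logarithmically larger than that of BOLT (Section 3.3).

## 2 Background

### 2.1 TVBO with Wasserstein Removal

Let $\mathcal S=[0,1]^d$ and let $f\sim\mathcal{GP}(0,k)$ on $\mathcal S\times\mathbb R$. A query at $z_t=(x_t,t)$ returns $y_t=f(z_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma_0^2)$ and $\sigma_0>0$. We identify a dataset $\mathcal D$ with its set of observation times. We write $\mu_{\mathcal D}$, $\sigma^2_{\mathcal D}$ and $k_{\mathcal D}$ for the usual GP posterior mean, variance and covariance. The cumulative regret is $R_T=\sum_{t\le T}(\max_x f(x,t)-f(z_t))$.

At time $t$, the *score* $W_i$ of an observation $i\in\mathcal D$ is given by

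$$W_i^2=\int_{\mathcal S}\int_t^{H}\Big[(\mu_{\mathcal D}-\mu_{\mathcal D\setminus i})^2+(\sigma_{\mathcal D}-\sigma_{\mathcal D\setminus i})^2\Big](x,s)\,ds\,dx. \tag{1}$$

Bardou et al. (2024) take $H=\infty$. When that integral diverges, we take $H$ to be the horizon of the task.

Let $R(n)$ be the response time with $n$ observations and let $k_T$ be the temporal kernel. BOLT caps its dataset at $n^*=\arg\max_n\sum_{i\le n}k_T^2(iR(n))$. Whenever the cap is exceeded, it removes an observation of minimal score.

### 2.2 State-of-the-Art

Regret bounds in TVBO cover growing datasets (Bogunovic et al., 2016; Mandl and Kekkonen, 2026), resets (Bogunovic et al., 2016; Brunzema et al., 2022) and FIFO (Bardou and Thiran, 2025a). To our knowledge, none covers Wasserstein removal. Bardou and Thiran (2025b) prove that every algorithm has linear regret when the temporal spectrum has a continuous part. Their slope is typically tiny and does not distinguish removal policies. We obtain the exact slope for one policy, and it is that of random search.

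Deleting the least influential point is a classical device for online GPs (Csató and Opper, 2002). Wendl et al. (2026) remove data to mitigate model mismatch, and Immorlica et al. (2024) design estimators whose only memory is a subsample. These works do not study the long-run dynamics induced by (1). The closest dynamics we know is that of Grinfeld et al. (2015), where the point *farthest* from the barycenter is repeatedly replaced. Their analysis rests on a monotone functional, and we know of no analogue for (1).

## 3 Main Results

### 3.1 Core Assumptions and Problem Setting

**Assumption 3.1 (Surrogate Model).** The kernel is $k((x,t),(x',t'))=k_S(x-x')k_T(t-t')$, where $k_S$ is a Lipschitz correlation function. The algorithm knows $k$ and $\sigma_0$.

**Assumption 3.2 (Temporal Kernel).** We have $k_T(\tau)=\int e^{-u\tau^2}M(du)$ for a probability measure $M$ on $(0,\infty)$, and $k_T(\tau)\le C(1+|\tau|)^{-p}$ for some $p>0$.

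Assumption 3.2 holds for RBF and Matérn kernels, for the Rational Quadratic (RQ) kernel $(1+\tau^2/(2\alpha l_T^2))^{-\alpha}$, and for their finite mixtures.

**Definition 3.3 (Wasserstein Algorithm).** An algorithm with cap $n$ makes one query every $R(n)$ seconds, including during its first $n$ iterations. We take this period as the unit of time. At time $t$:

1. It queries $x_t=a_t(\mathcal D_{t-1},U)$. Here $a_t$ is any measurable *query rule*, and $U$ is internal randomness.
2. It forms $\mathcal D_t^+=\mathcal D_{t-1}\cup\{t\}$.
3. If $|\mathcal D_t^+|>n$, it removes an element of minimal score, with ties broken in any nonanticipating way. The result is $\mathcal D_t$.

Observation $t$ is *admitted* if $t\in\mathcal D_t$.

This covers every acquisition function. With $n=n^*$, it is BOLT with known hyperparameters and the exact criterion (1). Random search has expected regret $r_{\rm rand}=\mathbb E\max_x f(x,0)$ per step.

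### 3.2 Long Memory Makes the Algorithm Blind

**Theorem 3.4.** *Fix $n\ge1$ and consider either of the following limits.*

*(a) The kernel satisfies $\int_0^\infty k_T^2=\infty$, and $H=T\to\infty$.*

*(b) The kernel is $k_T(\tau)=(1-\eta)k_0(\tau)+\eta k_0(\eta^3\tau)$ for a fixed Matérn kernel $k_0$, with $H=\infty$, $\eta\to0$ and $T\to\infty$.*

*Then, uniformly over query rules,*

$$\frac1T\,\mathbb E\,\#\{t\le T: t\text{ is admitted}\}\to0\qquad\text{and}\qquad\frac{\mathbb E R_T}{T}\to r_{\rm rand}.$$

The proof is in Appendix B. It passes to a stationary limit of the dataset dynamics and shows that no stationary regime can admit observations.

**Interpretation.** In both cases, the integral (1) is dominated by the distant future, where old and fresh observations have comparable influence. The policy therefore favors extreme values over recent ones. Its dataset becomes a list of records, which are broken more and more rarely.

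**The theorem applies to BOLT.** For RQ kernels, case (a) means $\alpha\le1/4$. When $R(n)\in\Theta(n^2)$, every $\alpha>1/6$ satisfies the temporal assumption of Bardou and Thiran (2025a) and has a finite $n^*$ (see their Appendix B).

In case (b), suppose that $R(n)\ge cn$. The slow component contributes
$$O\big(\eta^2\min\{n,\eta^{-3}/n\}\big)=O(\eta^{1/2})$$
to $\sum_{i\le n}k_T^2(iR(n))$, while the contribution of $k_0$ vanishes as $n\to\infty$. Hence $n^*$ stays bounded as $\eta\to0$. BOLT can thus be made nearly blind by an arbitrarily small uniform perturbation of a Matérn kernel, even though the perturbed kernel still decays exponentially.

**The problems themselves can be easy.** Given $\varepsilon>0$, choose a grid and a number of repetitions such that, for a static objective, the best empirical grid point has expected regret at most $\varepsilon/3$. Run cycles of $A$ steps that explore in this way and then exploit. Take $A$ so large that exploration costs at most $\varepsilon/3$ per step.

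If $k_T(A)$ is close enough to $1$, the expected average regret is at most $\varepsilon$. This rule uses only the last $A$ observations, so it works under FIFO for every $n\ge A$. Under Wasserstein removal with the same cap, the limit is $r_{\rm rand}$, however slowly $f$ drifts.

### 3.3 Short Memory Makes Removal Safe

The exponent $1/4$ is sharp.

**Proposition 3.5.** *Let $k_T$ be an RQ kernel and keep the query period fixed. Suppose that $\alpha>1/4$, or that the time integral in (1) is restricted to $[t,t+h]$ for a fixed $h>0$. Then, for every $A$,*

$$\mathbb P\big(\{t-A,\dots,t\}\subseteq\mathcal D_t\big)\to1\quad\text{as }n\to\infty,$$

*uniformly over query rules, over $H$, and over $A<t\le H-1$.*

The dataset then contains a FIFO window with high probability, so the tracking rule above works again. For Matérn kernels, which BOLT uses in its experiments, much more is true. Let $[t]$ denote the full history, and set

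$$\mathcal E_t=\sup_{x\in\mathcal S}\Big(|\mu_{\mathcal D_t}-\mu_{[t]}|+|\sigma^2_{\mathcal D_t}-\sigma^2_{[t]}|\Big)(x,t+1).$$

**Theorem 3.6.** *Let $k_T$ be a Matérn-$\nu$ kernel with lengthscale $N=l_T/R(n)\ge1$ query periods, and let $H=\infty$. There are constants $C,c>0$, depending only on $\nu$, $k_S$, $d$ and $\sigma_0$, such that every query rule satisfies*

$$\sup_t\ \mathbb E\,\mathcal E_t\le CN^5e^{-cn/N}.$$

**Corollary 3.7.** *In the setting of Theorem 3.6, suppose that $k_S$ satisfies the derivative tail condition of Srinivas et al. (2010, Theorem 2), and run GPUCB with their $\beta_t$. With probability at least $1-\delta$, for all $T$,*

$$R_T\le\sqrt{\frac{8T\beta_T\gamma_T}{\log(1+\sigma_0^{-2})}}+\frac{\pi^2}{6}+2\sum_{t<T}\Big(\mathcal E_t+\sqrt{\beta_T\mathcal E_t}\Big),$$

*where $\gamma_T$ is the maximal information gain of $T$ queries at times $1,\dots,T$.*

These three results are proven in Appendix C. The first two terms of the corollary are the usual bound for GPUCB without any removal. The last one is negligible once $n\ge C'N\log N$ with $C'$ large. When $R(n)\in\Theta(n^q)$, we have $n^*\asymp l_T^{1/(1+q)}$, so a cap of order $n^*(\log l_T)^{1/(1+q)}$ suffices.

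**Recommendation.** If $k_T$ has a heavy tail or a slow component, the score should be integrated over a bounded look-ahead, or the most recent observations should be protected from removal.

## 4 Conclusion

Wasserstein removal selects observations for long-range forecasting, whereas regret depends on the present. These goals agree for Matérn kernels. For long-memory kernels they conflict so strongly that the algorithm stops using new data.

Our results concern the exact criterion with known hyperparameters, and they leave three points open. Theorem 3.4 gives no rate of convergence. Proposition 3.5 controls which observations are kept, but not the posterior mean. Theorem 3.6 needs a cap logarithmically larger than $n^*$.

## A Influence of a Single Observation

This appendix collects standard facts. For a dataset $\mathcal D$, let $B=(k(\mathcal D,\mathcal D)+\sigma_0^2I)^{-1}$ and $\lambda=1+\sigma_0^2$. Define the residual and the weight of observation $i$ by

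$$e_i=y_i-\mu_{\mathcal D\setminus i}(z_i),\qquad b_i(z)=(Bk(\mathcal D,z))_i=k_{\mathcal D}(z,z_i)/\sigma_0^2 .$$

**Removing one observation.** Let $B'$ be the inverse for $\mathcal D\setminus i$, padded with zeros. Block inversion gives

$$B-B'=B_{\cdot i}B_{i\cdot}/B_{ii},\qquad 1/B_{ii}=\sigma_0^2+\sigma^2_{\mathcal D\setminus i}(z_i)\in[\sigma_0^2,\lambda]. \tag{2}$$

It follows that

$$e_i=(By)_i/B_{ii},\qquad \mu_{\mathcal D}-\mu_{\mathcal D\setminus i}=e_ib_i,\qquad\sigma^2_{\mathcal D\setminus i}-\sigma^2_{\mathcal D}=b_i^2/B_{ii}. \tag{3}$$

With integrals and norms taken over the domain of (1), we obtain

$$\frac{\sigma_0^4}{4}\int b_i^4\le W_i^2\le(e_i^2+\lambda)\|b_i\|^2. \tag{4}$$

Also, $k_{\mathcal D}(\cdot,z)$ has norm at most $1$ in the reproducing kernel Hilbert space (RKHS) of $k$.

**Separated observations.** Suppose that $\mathcal D$ splits into two sets $A$ and $A'$ at temporal distance at least $g$. The resolvent identity gives

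$$\|B-B_A\oplus B_{A'}\|\le\sigma_0^{-4}|\mathcal D|\,k_T(g). \tag{5}$$

If $|\mathcal D|\le n+1$, two of its elements $i,j$ are separated by a gap of length at least $|i-j|/n$. Therefore

$$|B_{ij}|\le\sigma_0^{-4}(n+1)\,k_T(|i-j|/n). \tag{6}$$

**The objective.** Set $Y_t=\sup_x|f(x,t)|+|\epsilon_t|$. Gaussian concentration gives $\mathbb P(Y_t>u)\le Ce^{-cu^2}$.

By Assumption 3.2, the sequence $(k_T(j))_{j\in\mathbb Z}$ has a spectral density that is a mixture of positive continuous densities. It is thus bounded below. This has two consequences.

First, the matrices $(k_T(i-j))_{i,j}$ dominate $c_*I$ for some $c_*>0$. By the Schur product theorem, so does $k(\mathcal D,\mathcal D)$.

Second, a spectral density with integrable logarithm has a one-sided moving-average representation (Doob, 1953, Chapter XII). We may therefore write, at integer times,

$$f(\cdot,t)=\sum_{j\ge0}h_j\xi_{t-j},\qquad \xi_t\ \text{i.i.d.}\ \mathcal{GP}(0,k_S). \tag{7}$$

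For $u<t$, let $f^u(\cdot,t)=\sum_{j\ge t-u}h_j\xi_{t-j}$ be the part determined by time $u$. Its law is that of $\bar h(t-u)^{1/2}\xi_0$, where $\bar h(g)=\sum_{j\ge g}h_j^2\to0$.

## B Blindness under Long Memory

This appendix proves Theorem 3.4. Constants may depend on $n$, $\sigma_0$ and the kernels.

In case (b), the kernels are bounded by $C(1+\tau)^{-1/3}$ uniformly in $\eta$. We write $f=\sqrt{1-\eta}f_0+\sqrt\eta f_1$, apply (7) to $f_0$, and include $f_1$ in the initial information. In the limit process below, $k_T$ then stands for $k_0$.

### B.1 A Stationary Limit

Let $\varphi_j=k_S(\cdot-x_j)\in L^2(\mathcal S)$. Define

$$w_i=\sum_jB_{ij}\varphi_j,\qquad\omega_i=\|w_i\|,\qquad\rho_i=|e_i|\,\omega_i .$$

We call $\rho_i$ the *limit score*. For a dataset reduced to $\{i\}$, it equals $v_i=|y_i|\,\|\varphi_i\|/\lambda$.

For $u<t$, let $\hat x_{u,t}=a_t(\mathcal D_u,U)$ be the query planned at time $u$ for time $t$. We view the process from a uniformly random time in $\{1,\dots,T\}$, in the spirit of Aldous and Steele (2004).

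**Lemma B.1.** *Every sequence of problems and query rules as in Theorem 3.4 has a subsequence along which this process converges in law to a stationary process. The limit has a filtration $(\mathcal F_t)_{t\in\mathbb Z}$ such that:*

1. *$(\xi_t,\epsilon_t)$ has its original law and is independent of $\mathcal F_{t-1}$, and (7) holds.*
2. *$\hat x_{u,t}$ is $\mathcal F_u$-measurable, and $x_t=\hat x_{u,t}$ if there is no admission strictly between $u$ and $t$.*
3. *$|\mathcal D_t|$ is a random constant $m\le n$, and $\mathcal D_t$ is obtained from $\mathcal D_t^+$ by removing a minimizer of $\rho_i$.*

*Proof.* At each time $t$, record $\xi_t$, $\epsilon_t$, $f(\cdot,t)$, the plans $(\hat x_{t,t+j})_{j\ge1}$ and the indicators $(\mathbf 1\{t-j\in\mathcal D_t\})_{j\ge0}$. These records are tight, and any limit is stationary. Properties 1 and 2 pass to the limit for the filtration of the records.

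Observations whose age diverges disappear in the limit. At most one element of $\mathcal D_t^+$ is removed per step, so $|\mathcal D_t|$ is nondecreasing. It is also bounded and stationary, hence constant. Exactly one element is therefore removed at each step.

It remains to identify the limit of the scores. Let $\mathcal I=\int_0^{H-t}k_T^2$. This diverges in probability in case (a), and it is at least $c/\eta$ in case (b). As $k_T$ is positive and nonincreasing, an age $a$ satisfies

$$\int_0^{H-t}(k_T(u)-k_T(u+a))^2du\le\int_0^{H-t}(k_T^2(u)-k_T^2(u+a))\,du\le a .$$

Use a Skorokhod coupling, and split $\mathcal D_t^+$ into its observations of bounded age and those of diverging age. Let $i$ belong to the first set. The last display and (5) show that $\mathcal I^{-1/2}\|b_i\|\to\omega_i$.

By (6), the observations older than a large $A$ contribute at most $C\sup_{a\ge A}a^{-p}Y_{t-a}$ to $e_i$. This tends to $0$ in probability as $A\to\infty$, uniformly along the sequence. Hence $e_i$ converges to the residual in the limit dataset.

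Finally, $\sigma^2_{\mathcal D}\ge\sigma_0^2/(\sigma_0^2+|\mathcal D|)$ and $|b_i(x,t+u)|\le Ck_T(u)$. By (3), the variance part of $W_i^2$ is at most $C\int_0^{H-t}k_T^4=o(\mathcal I)$. Thus $\mathcal I^{-1/2}W_i\to\rho_i$. ∎

We now work in the limit process, whose law we denote by $\mathbb P$. The goal is to show that $m=0$.

**Lemma B.2.** *For sets of at most $n+1$ observations, the following hold.*

1. *$\omega_i\le C$ and $|e_i-y_i|\le C\sum_{j\ne i}k_T(|i-j|/n)|y_j|$.*
2. *If $i\in A\subseteq\mathcal D$ and $A$ is at distance at least $g$ from $\mathcal D\setminus A$, then replacing $\mathcal D$ by $A$ changes $\omega_i$ by $O(k_T(g))$ and $e_i$ by $O(k_T(g)\max_j|y_j|)$.*
3. *In a set of one or two observations, $\omega_i\ge c$.*
4. *Almost surely, $e_i\ne0$ for every such set and each of its elements.*

*Proof.* Items 1 and 2 follow from (3), (5) and (6).

For item 3, $w_1$ is a multiple of $\lambda\varphi_1-\kappa\varphi_2$, with $|\kappa|\le1$ and a factor of at least $\lambda^{-2}$. For a single observation, $\kappa=0$. This function is uniformly Lipschitz and is at least $\sigma_0^2$ at $x_1$, so its norm is bounded below.

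For item 4, let $j$ be the latest element of the set. The coefficient $B_{ij}$ of $y_j$ in $(By)_i$ is $\mathcal F_{j-1}$-measurable. If it is nonzero, as it is when $j=i$, then the density of $\epsilon_j$ gives the claim. Otherwise, by (2), removing $j$ leaves $(By)_i$ unchanged, and we conclude by induction. ∎

### B.2 Reaching a Frozen State

For an integer $L$, let $I_L=(2^L,2^{L+1}]$ and $g_L=\lceil L^{5/p}\rceil$, so that $k_T(g_L)\le CL^{-5}$. Fix $C_1\ge\sigma_0$ such that $\mathbb P(\max_{t\in I_L}Y_t>C_1\sqrt L)\le2^{-L}$ for large $L$. Set $c_0=\sigma_0\min_x\|k_S(\cdot-x)\|/(16\lambda)$.

Given $L\ge L_0$, let $\mathrm{Fr}_L$ be the event that $m\ge1$ and that the elements of $\mathcal D_{2^L}$

- are at mutual distance at least $g_{L_0}$ and have age at least $g_L$;
- satisfy $v_i\ge c_0\sqrt L$ and $|y_i|\le C_1\sqrt L$.

**Lemma B.3.** *For each $L_0$ there is a law $\mathbb Q\ll\mathbb P$ with the following properties. Every $\xi_t$, and every pair $(\xi_t,\epsilon_t)$ with $t>2^{L_0}$, keeps its law and its independence from $\mathcal F_{t-1}$. Moreover, $\mathbb Q(\mathrm{Fr}_{L_0})\ge\mathbb P(m\ge1)-o(1)$ as $L_0\to\infty$.*

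*Proof.* Given an $\mathcal F_{t-1}$-measurable interval, we *force* $y_t$ into it by conditioning $\epsilon_t$ on that event, given $\mathcal F_{t-1}$ and $\xi_t$. Forcing at times $1,\dots,2^{L_0}$ yields a law $\mathbb Q\ll\mathbb P$ with the stated independence. We now describe the forcing on $\{m\ge1\}$.

*Quiet steps.* The numbers $\omega_i$ in $\mathcal D_t^+$ are $\mathcal F_{t-1}$-measurable. By (2), adding $t$ changes each $(By)_i$ by $B_{it}e_t$.

If $\omega_i\neq0$ for all $i\in\mathcal D_{t-1}$, we force $e_t$ to be so small that $t$ is the unique minimizer. This is possible by Lemma B.2(4).

Otherwise, we force $y_t\in[0,1]$. The minimal score is then zero, so the removed element has $\omega_i=0$. Thus a quiet step either leaves the dataset unchanged, or replaces an element having $\omega_i=0$ by one having $|y_t|\le1$.

*An infinite run of quiet steps has finitely many admissions.* Let $J(\mathcal D)=\sum_{i,j}B_{ij}\langle\varphi_i,\varphi_j\rangle\in[0,C]$. By (2),
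$$J(\mathcal D)-J(\mathcal D\setminus i)=\omega_i^2/B_{ii}.$$
Each quiet admission therefore raises $J$ by at least $\sigma_0^2\omega_t^2$. If there are infinitely many, then $\omega_t\to0$ along them.

Also by (2), such an admission changes every surviving $w_i$ by $O(\omega_t)$. For fixed $A$, the elements of $\mathcal D_t$ of age at most $A$ thus have $\omega_i=o(1)$ as $t\to\infty$. At an admission time, however,

$$\varphi_t=\sum_{j\in\mathcal D_t}(B^{-1})_{tj}w_j,\qquad\text{so}\qquad c\le\|\varphi_t\|\le o(1)+Ck_T(A).$$

This is impossible for large $A$.

*Spikes.* Fix a large constant $K$. Set $M_0=1+\max_{i\in\mathcal D_0}|y_i|$ and $M_j=K^jM_0$. Choose $G_j$ such that $k_T(G_j/n)M_j\le1/K$.

For $j=1,2,\dots$, run quiet steps until $G_j$ consecutive ones have had no admission. Then force a *spike* $y_t\in[M_j,M_j+1]$. Group $j$ consists of this spike and the quiet observations before the next spike. Group $0$ consists of all earlier observations.

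For $K$ large, Lemma B.2 gives three facts in $\mathcal D_t^+$:

- If a group has at most two members, they have $\omega_i\ge c$.
- At a spike step, every member of group $j$ has $\rho_i\le CM_j$.
- At a spike step, a group $j\ge1$ reduced to its spike has $\rho_i\ge cM_j$.

By the first fact, a quiet admission removes a member of a group that has at least three members in $\mathcal D_t^+$. By the other two, every spike is admitted. The number of groups present in the dataset is therefore nondecreasing. It increases whenever a spike removes a member of a group with several members.

We claim that this number reaches $m$. Otherwise it stays at a value below $m$ from some spike $j_0$ onward, and all later spikes remove singleton groups. Some group of index at most $j_0$ then has several members forever, with scores at most $CM_{j_0}$ at spike steps. A singleton group of index $j>j_0$ consists of its spike, so it has a larger score and is never removed. The finitely many older singletons would have to absorb infinitely many removals, a contradiction.

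*Final placement.* Once all groups are singletons, we stop this procedure. With probability tending to $\mathbb P(m\ge1)$, this occurs before time $2^{L_0-2}$, with all retained values at most $L_0^{1/4}$ in modulus.

We then use quiet steps, except at the times $2^{L_0-1}+\lfloor i2^{L_0-2}/n\rfloor$ for $i=1,\dots,m$. At these times we force $y_t-\sigma_0\sqrt{L_0}/4\in[0,1]$.

The quiet steps admit nothing, because $\mathcal D_t^+$ consists of well-separated sets of size at most two. Each new spike has score at least $c\sqrt{L_0}$, whereas the earlier elements have scores $O(L_0^{1/4})$. The $m$ spikes thus replace the whole dataset, and $\mathrm{Fr}_{L_0}$ holds. ∎

### B.3 Staying Frozen

**Lemma B.4.** *As $L_0\to\infty$, we have $\sum_{L\ge L_0}\mathbb Q(\mathrm{Fr}_L\setminus\mathrm{Fr}_{L+1})\to0$.*

*Proof.* Fix $L\ge L_0$, write $g=g_L$, and work on $\mathrm{Fr}_L$. Let $\delta>0$ be a small constant, chosen below. Call the block $I_L$ *typical* if:

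- (T1) $Y_t\le C_1\sqrt L$ on $I_L$, and $Y_t\le\delta\sqrt L$ during its last $g_{L+1}$ steps.
- (T2) $\sup_x|f^{t-g-1}(x,s)|\le\delta\sqrt L$ for all $t\in I_L$ and $t\le s\le t+g$.
- (T3) At least $e^{L/4}$ times $t\in I_L$ satisfy $\inf_x|f(x,t)+\epsilon_t|\ge\sigma_0\sqrt L/4$.

These conditions fail with $\mathbb Q$-probability at most $Ce^{-cL}$. For (T1) and (T2), use Gaussian tails, a union bound and $\bar h(g)\to0$.

For (T3), Markov's inequality shows that, except with probability $Ce^{-cL}$, half the times in $I_L$ have $\sup_x|f(x,t)|\le\sigma_0\sqrt L/4$. Each of them independently has $|\epsilon_t|\ge\sigma_0\sqrt L/2$ with probability at least $ce^{-L/8}/\sqrt L$.

Call $t$ *far* if its distance to $\mathcal D_{t-1}$ exceeds $g$. Let $\theta$ be the first time in $I_L$ at which one of three failures occurs, with $\theta=\infty$ if none does:

- an admission that is not far;
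- the $L^3$-th admission of the block;
- $Y_t>C_1\sqrt L$.

*Step 1: the level does not drop.* Let $t<\theta$ be far. By Lemma B.2(2), $\rho_i=v_i+O(L^{-4})$ for the elements of $\mathcal D_t^+$ born in $I_L$. For the at most $n$ older ones, $\rho_i=v_i+O(k_T(g_{L_0})\sqrt L)$.

Define the gain $\Gamma_t=\rho_t-\min_{i\in\mathcal D_{t-1}}\rho_i$, computed in $\mathcal D_t^+$. An admission has $\Gamma_t\ge0$. Up to the errors above, it replaces some $v_i$ by $v_i+\Gamma_t$.

The errors accumulated before $\theta$ total $O(L^{-1}+k_T(g_{L_0})\sqrt L)$, which is at most $c_0\sqrt L/2$ for large $L_0$. Since all values are $O(\sqrt L)$, we obtain

$$\min_{i\in\mathcal D_t}v_i\ge\frac{c_0\sqrt L}{2}\quad(t<\theta),\qquad\sum_{\text{admissions }t<\theta}\Gamma_t\le C\sqrt L. \tag{8}$$

*Step 2: admissions are rare.* Let $t\le\theta$ be far, with $\sup_x|f(x,t)|\le C_1\sqrt L$. Condition on $\mathcal F_{t-1}$ and $\xi_t$, so that $y_t$ is Gaussian with mean $O(\sqrt L)$ and variance $\sigma_0^2$.

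We have $\rho_t=\omega_t|y_t-\mu_{\mathcal D_{t-1}}(z_t)|$ with $\omega_t\ge c$. The other scores are $O(k_T(g))$-Lipschitz in $y_t$. So $\Gamma_t$ increases at rate at least $c$ as $y_t$ moves away from $\mu_{\mathcal D_{t-1}}(z_t)$. It vanishes at two points, both of modulus $O(\sqrt L)$.

Moving a Gaussian tail threshold of size $O(\sqrt L)$ by $L^{-1/2}$ changes the tail probability by a bounded factor. Conditionally, therefore,

$$\mathbb Q(\Gamma_t\ge cL^{-1/2})\ge c\,\mathbb Q(\Gamma_t\ge0).$$

By (8), at most $CL$ admissions before $\theta$ have such a gain. The number $\mathcal N$ of admissions in $I_L$ up to time $\theta$ thus satisfies $\mathbb E_{\mathbb Q}[\mathcal N\,\mathbf 1_{\mathrm{Fr}_L}]\le CL$. The second failure has probability at most $C/L^2$.

*Step 3: admissions are isolated.* Suppose that the block is typical and that $\theta$ is an admission that is not far. Let $t$ be the previous admission. It lies in $I_L$, it is far, and $t<\theta\le t+g$.

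The set $\mathcal D_\theta^+$ consists of the pair $\{t,\theta\}$ and of well-separated singletons. By (2), (8) and Lemma B.2, its elements $i\ne\theta$ have $\rho_i\ge c\sqrt L-C|e_\theta|$, while $\rho_\theta\le C|e_\theta|$. Admission thus requires $|e_\theta|\ge c\sqrt L$. By Lemma B.2(2), this gives

$$|y_\theta-k(z_\theta,z_t)\,y_t/\lambda|\ge c_2\sqrt L, \tag{9}$$

where $c_2>0$ does not depend on $\delta$.

To bound the probability of (9), fix a deterministic $t\in I_L$, set $u=t-g-1$, and condition on $\mathcal F_u$. Let $\hat z=(\hat x_{u,t},t)$ and $Z=(f-f^u)(\hat z)+\epsilon_t$. For $s\ge t$, Gaussian regression gives

$$(f-f^u)(x,s)=\kappa(x,s)Z+\zeta(x,s),\qquad\kappa(x,s)=k((x,s),\hat z)/\lambda+O(\bar h(g)),$$

where $\zeta$ is conditionally independent of $Z$. Define two events:

- $V_t$: the observation $f(\hat z)+\epsilon_t$ would have a strictly positive gain if it were added to $\mathcal D_u$.
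- $A_t$: $\max_{t<s\le t+g}(\sup_x|\zeta(x,s)|+|\epsilon_s|)\ge c_2\sqrt L/2$.

Given $\mathcal F_u$, the event $V_t$ depends only on $Z$, so it is independent of $A_t$. Moreover, $\mathbb Q(A_t\mid\mathcal F_u)\le Cge^{-cL}$.

A far admission at $t$ has $\mathcal D_{t-1}=\mathcal D_u$ and $z_t=\hat z$. It implies $V_t$, since ties have probability zero by Step 2. Under (T1) and (T2),

$$y_\theta-k(z_\theta,z_t)y_t/\lambda=\zeta(z_\theta)+\epsilon_\theta+O\big((\delta+\bar h(g))\sqrt L\big).$$

For small $\delta$ and large $L_0$, (9) therefore implies $A_t$.

Conversely, $V_t$ implies an actual admission in $(u,t]$. Hence at most $(g+1)(\mathcal N+2)$ times $t\in I_L$ satisfy both $V_t$ and $u<\theta$.

We now sum over $t$. For $u\ge2^L$, the event $\mathrm{Fr}_L\cap\{u<\theta\}$ belongs to $\mathcal F_u$, and we use the conditional independence. For the first $g$ values of $t$, we use only the bound on $A_t$. The first failure thus occurs in a typical block with probability at most $Cg^2Le^{-cL}$.

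*Step 4: the level rises.* Except with probability $C/L^2$, the block is typical and $\theta=\infty$. As $e^{L/4}>L^3(g+1)$, some time $t$ in (T3) is far and is not admitted. It has $v_t\ge4c_0\sqrt L$ and minimal score. By Step 1, all retained elements satisfy $v_i\ge3c_0\sqrt L\ge c_0\sqrt{L+1}$ from then until the end of the block.

By Step 1 again, an admission requires $v_t\ge c_0\sqrt L/4$. For small $\delta$, (T1) excludes this during the last $g_{L+1}$ steps. Hence $\mathrm{Fr}_{L+1}$ holds. Summing $C/L^2$ over $L\ge L_0$ concludes the proof. ∎

### B.4 Proof of Theorem 3.4

Suppose that $\mathbb P(m\ge1)>0$. By Lemmas B.3 and B.4, for large $L_0$ the event $\bigcap_{L\ge L_0}\mathrm{Fr}_L$ has positive probability under $\mathbb Q$, hence under $\mathbb P$. On this event, $\max_{i\in\mathcal D_{2^L}}|y_i|\to\infty$. This contradicts stationarity, because these variables are finite and share one law.

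Thus $m=0$ in every subsequential limit. The probability $\pi_T$ of an admission at a uniformly random time therefore tends to $0$.

Now fix $A$ and let $t$ be uniformly random. Except with probability $O(A\pi_T+A/T)$, we have $x_t=\hat x_{t-A,t}$. This planned query is independent of the innovations after time $t-A$. By the Cauchy–Schwarz inequality,

$$|\mathbb E f(z_t)|\le C\sqrt{A\pi_T+A/T}+C\sqrt{\bar h(A)}+C\sqrt\eta,$$

with $\eta=0$ in case (a). Passing to the limit and then letting $A\to\infty$ gives $\mathbb Ef(z_t)\to0$. Hence $\mathbb ER_T/T\to r_{\rm rand}$. The sequence of query rules was arbitrary, so both limits are uniform. ∎

## C Safe Removal under Short Memory

In this appendix, constants do not depend on $n$.

### C.1 Proof of Proposition 3.5

*Recent observations have scores bounded below.* The function $\sigma_0^2b_i$ lies in the unit ball of the RKHS. Moreover,
$$b_i(z_i)=B_{ii}\sigma^2_{\mathcal D\setminus i}(z_i)\ge c_*/\lambda.$$

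Suppose that observations of age at most $A$ could have arbitrarily small scores, and shift the present time to $0$. The unit ball is weakly compact and equicontinuous. By (4), we would obtain a function in it that vanishes on $\mathcal S\times[0,h']$ for some $h'>0$, but not on $\mathcal S\times[-A,0]$.

This is impossible, since for an RQ kernel every function in the RKHS is real-analytic in time. These observations therefore have scores at least $c(A)>0$.

*Some observation has a small score.* Under either hypothesis there is $\kappa\in(0,1)$ such that both $k_T^2(a)$ and the integral of $k_T^2(a+\cdot)$ over the look-ahead are at most $C(1+a)^{-\kappa}$.

Let $a_*\ge n$ be the largest age in $\mathcal D_t^+$. Let $\Xi=1+\sup_{a\ge0}Y_{t-a}/\sqrt{\log(a+2)}$, which is finite and has a law independent of $t$. Since the ages are distinct integers and $\|B\|\le\sigma_0^{-2}$,

$$\sum_i\|b_i\|^2\le Cn^{1-\kappa},\qquad\sum_ie_i^2\le Cn\,\Xi^2\log(a_*+2).$$

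Some index has both terms at most three times their average. By (4), its squared score is at most $C\Xi^2n^{-\kappa}\log(a_*+2)$.

If $a_*>n^{7/\kappa}$, consider the oldest observation instead. Applying (5) across a gap of length at least $a_*/n$ gives $\|b_i\|^2\le Cn^4a_*^{-\kappa}$. Hence $W_i^2\le C\Xi^2n^5a_*^{-\kappa}\log a_*$.

In both cases, $\min_iW_i^2\le C\Xi^2n^{-\kappa}\log n$. This is below $c(A)^2$ with probability tending to $1$. A union bound over $A+1$ steps concludes the proof. ∎

### C.2 Proof of Theorem 3.6

We first record a decay estimate, obtained by the classical conjugation argument of Combes and Thomas (1973).

**Lemma C.1.** *There is $a>0$, depending only on $\nu$, such that every dataset satisfies $|k_{\mathcal D}((x,t),(x',t'))|\le\frac32e^{-a|t-t'|/N}$.*

*Proof.* Rescale time so that the spectral density is $S(\omega)\propto(1+\omega^2)^{-\nu-1/2}$. For small $|a|$, the ratio $\chi(\omega)=S(\omega+\mathrm ia)/S(\omega)$ satisfies $|\chi-1|\le1/2$. Hence $\operatorname{Re}(1/\chi)\ge2/3$.

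Let $\psi(x,t)=k_S(\cdot-x)\otimes e^{-\mathrm i\omega t}$. This is a unit vector in the tensor product of the RKHS of $k_S$ with $L^2(S\,d\omega)$. Let $X$ be multiplication by $\chi$. Shifting the contour of integration gives $e^{a(t-t')}k(z,z')=\psi(z)^*X\psi(z')$.

Let $\Psi$ have columns $\psi(z_j)$ for $j\in\mathcal D$. The factors $e^{\pm aj}$ cancel in the formula for $k_{\mathcal D}$, and the Woodbury identity yields

$$e^{a(t-t')}k_{\mathcal D}(z,z')=\psi(z)^*\big(X^{-1}+\sigma_0^{-2}\Psi\Psi^*\big)^{-1}\psi(z').$$

The operator being inverted has real part at least $2/3$, so its inverse has norm at most $3/2$. Both signs of $a$ are allowed. ∎

Set $Z_i=1+\sum_je^{-a|i-j|/N}Y_j$, so that $\mathbb EZ_i^2\le CN^2$. Since $\mu_{\mathcal D}=\sum_jb_jy_j$, Lemma C.1 gives $|e_i|\le CZ_i$ in every dataset.

*Each removed observation has little influence on the future.* Let $i_s$ be the observation removed at time $s>n$, and let $\vartheta_s=W_{i_s}^2/N$. The oldest element of $\mathcal D_s^+$ has age at least $n$, and its score is at least $W_{i_s}$. By (4) and Lemma C.1,

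$$\vartheta_s\le C\sum_{j\ge n}Z_{s-j}^2e^{-2aj/N},\qquad\mathbb E\vartheta_s\le CN^3e^{-2an/N}.$$

Let $\Lambda_s$ be the supremum of $|b_{i_s}|$ on $\mathcal S\times[s,\infty)$, computed in $\mathcal D_s^+$. This function has bounded RKHS norm, so it is bounded and uniformly Hölder in the variables $(x,t/N)$. The lower bound in (4) then gives $\Lambda_s\le C\vartheta_s^{\,c'}$ for some $c'\in(0,1]$. By Jensen's inequality,

$$\mathbb E\Lambda_s\le CN^3e^{-cn/N}. \tag{10}$$

*The errors do not accumulate.* We have $\mathcal E_t=0$ for $t\le n$, so fix $t>n$. For $n\le s\le t$, let $\mathcal H_s=\mathcal D_s\cup\{s+1,\dots,t\}$. Then $\mathcal H_n=[t]$, $\mathcal H_t=\mathcal D_t$ and $\mathcal H_s=\mathcal H_{s-1}\setminus i_s$.

Let $z=(x,t+1)$, and let $\tilde b_j$ be the weights in $\mathcal H_{s-1}$. Conditioning the posterior of $\mathcal D_s^+$ on the later observations gives

$$k_{\mathcal H_{s-1}}(z,z_{i_s})=k_{\mathcal D_s^+}(z,z_{i_s})-\sum_{j=s+1}^t\tilde b_j(z)\,k_{\mathcal D_s^+}(z_j,z_{i_s}).$$

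Hence $|\tilde b_{i_s}(z)|\le CN\Lambda_s$. Lemma C.1 also gives $|\tilde b_{i_s}(z)|\le Ce^{-a(t-i_s)/N}$. We take the geometric mean of these two bounds and telescope with (3):

$$\mathcal E_t\le C\sum_{s=n+1}^t(N\Lambda_s)^{1/2}\sum_{i\le s}e^{-a(t-i)/(2N)}Z_i .$$

The inner sum has $L^2$ norm at most $CN^2e^{-a(t-s)/(2N)}$. The Cauchy–Schwarz inequality and (10) give $\mathbb E\mathcal E_t\le CN^5e^{-cn/N}$. ∎

### C.3 Proof of Corollary 3.7

Given the full history, $f$ has the full-data posterior, however the queries were chosen. The confidence bounds of Srinivas et al. (2010, Lemmas 5.5 and 5.7) therefore apply to that posterior. With probability at least $1-\delta$, for all $t$,

$$\max_xf(x,t)\le\max_x\big(\mu_{[t-1]}+\beta_t^{1/2}\sigma_{[t-1]}\big)(x,t)+t^{-2},\qquad f(z_t)\ge\big(\mu_{[t-1]}-\beta_t^{1/2}\sigma_{[t-1]}\big)(z_t).$$

The acquisition function built on $\mathcal D_{t-1}$ differs from the full-data one by at most $\mathcal E_{t-1}+\sqrt{\beta_t\mathcal E_{t-1}}$. The regret at time $t$ is thus at most

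$$2\beta_t^{1/2}\sigma_{[t-1]}(z_t)+t^{-2}+2\Big(\mathcal E_{t-1}+\sqrt{\beta_t\mathcal E_{t-1}}\Big).$$

Summing over $t$ with the Cauchy–Schwarz inequality and $\sum_{t\le T}\sigma^2_{[t-1]}(z_t)\le2\gamma_T/\log(1+\sigma_0^{-2})$ gives the result. ∎
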